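\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\def\T{{\rm T}}
\def\R{\mathbb{R}}

\title{\bf A sharp dimension threshold for correcting nonignorable nonresponse
with callback data and an unknown response model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Callback data can correct nonignorable nonresponse bias in turnout estimates, but existing corrections require the analyst to specify how response depends on the missing outcome.
We show that this specification can be replaced by a bound on the number of indices through which covariates affect response.
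Consider an outcome with $J$ levels, $K\geq2$ calls and covariates whose distribution is known from a census.
Suppose that the respondents' table of outcome by call, viewed as a function of the covariates, has a density.
If response depends on the covariates through at most $J(K-1)$ indices, the full-data distribution is identified, although the indices and the locally Lipschitz response model are unknown.
With one more index, only the worst-case bounds remain.
In particular, under the density condition, two calls identify turnout if at each call the covariate groups are ranked alike by the response propensities of their voters and of their nonvoters.
Neither stableness of resistance nor a link function is needed.
For turnout, the same threshold holds when nonvoters also overreport at an unknown rate that depends on the indices but not on the call, provided that certain observed probabilities have a density and avoid quadric surfaces.
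For truthfully reported outcomes, we give an estimator for finite census tables and, under smoothness and overlap conditions, an efficient root-$n$ estimator.
\end{abstract}

\section{Introduction}

Election surveys find more voters than official counts do.
Nonvoters are less likely to respond, and some of those who respond claim to have voted \citep{jackman}.
The first problem makes the nonresponse nonignorable, so that without further assumptions the data give only worst-case bounds \citep{manski}.
The second is hard to separate from the first, because both inflate reported turnout; \citet{niitsoo}, for example, suggest dropping the overreporting effect or using informative priors.

Callback data record the attempt at which each person responded.
\citet{alho}, \citet{kim} and \citet{guan} used them to identify logistic response models, and \citet{peress} and \citet{harris} to fit probit selection models.
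\citet{miao} obtained nonparametric identification under stableness of resistance (SOR), which equates the odds ratios between outcome and response at two calls.
\citet{li} combined SOR with census data and applied it to turnout.
These results fix in advance either the response model or the scale on which an effect is stable.
\citet{li} observe that other scales could also give identification, and that unobserved heterogeneity may violate SOR.
Mixture models that leave such heterogeneity unrestricted are in general only partially identified \citep{greenshtein}.
A separate literature uses a shadow variable, a covariate that predicts the outcome but is excluded from the response model \citep{dhault,wang,miaott}.
\citet{chen21}, \citet{zhao} and \citet{chen25} search the covariates for such a variable.

This article shows that with callback data the response model need not be known, as long as it has few enough covariate indices and the covariates vary enough.
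For an outcome with $J$ levels and $K$ calls, the exact limit is $J(K-1)$ indices.
Under a density condition on the respondents' data, all models within this limit that fit the observed data and the census imply the same full-data distribution.
Models with one more index fill the worst-case bounds (Theorems~\ref{thm:id} and~\ref{thm:sharp}).
For turnout with two calls the limit is two, which is the number of indices in the model fitted by \citet{li}.
With sufficiently rich covariates, their equal odds ratios and logistic link can therefore be replaced by a purely ordinal condition (Corollary~\ref{cor:rank}).
The index restriction amounts to saying that a shadow variable exists, as an unknown and possibly nonlinear feature of the covariates.
The callbacks locate it.

We then take up the problem with which \citet{li} close, the joint correction of nonresponse and overreporting.
Suppose that only nonvoters misreport, at a rate that does not depend on the call.
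Under an observable nondegeneracy condition, the same $2(K-1)$ indices can then drive both response and overreporting without loss of identification (Theorem~\ref{thm:over}).
No validated votes are used.
Finally, we construct two estimators for truthfully reported outcomes (Theorems~\ref{thm:cells} and~\ref{thm:eff}).
Our arguments draw on the balancing scores of \citet{rr}, the use of observed moments to recover low-dimensional types \citep{blm}, the geometry of mixtures with varying weights \citep{hks}, and the classical description of doubly ruled surfaces \citep{hcv}.

\section{Callback data and the census}\label{sec:data}

The study analyzed by \citet{li}, the 2020 Non-Response Follow-Up (NRFU) of the American National Election Studies, had two mailings and a response rate of 48\%.
Reported turnout was 88\% at the first mailing and 82\% at the second, against an official rate of 66\%.
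The demographics of nonrespondents were missing, but their population distribution was available from census data.
We adopt this data structure and omit sampling weights.

Let $X$ be a covariate vector with known distribution $f(X)$, and let $Y$ be the outcome.
Let $R_k$ indicate response by call $k\leq K$, where $K\geq2$, and put $R_0=0$ and $R=R_K$.
Let $T$ be the call at which a person responds, with $T=\infty$ for nonrespondents.
We observe $\mathcal O=(T,RX,RY)$.
The propensity scores are $\pi_k(x,y)=f(R_k=1\mid R_{k-1}=0,x,y)$.
In every full-data distribution considered, the support of $f(y\mid x)$ is a fixed closed set $\mathcal Y\subset\R$, and $\pi_k(x,y)$ lies in $(0,1)$ and is continuous in $y$.
We call $M(x)=\{\pi_k(x,\cdot):k\leq K\}$ the \emph{mechanism} at $x$.

Define
\[
w(x,y)=\frac1{f(R=1\mid x,y)},\qquad s_k(x,y)=f(T=k\mid x,y,R=1).
\]
We call $S(x)=\{s_k(x,\cdot):k<K\}$ the \emph{callback profile}.
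It describes when respondents respond, whereas $w$ describes whether people respond.
The mechanism is equivalent to the pair $(S,w)$, since any positive $s_k$ with sum one and any $w>1$ correspond to
\begin{equation}\label{eq:pi}
\pi_k=\frac{s_k}{w-\sum_{j<k}s_j}\in(0,1).
\end{equation}
The profile is therefore observable and yet depends on the mechanism alone.

Given $f(X)$, the distribution of $\mathcal O$ is equivalent to $S$ together with
$a(dy\mid x)=f(Y\in dy,R=1\mid x)$.
A full-data distribution is \emph{compatible} if it reproduces $f(X)$ and $f(\mathcal O)$.
The compatible distributions correspond to the functions $\tilde w>1$, continuous in $y$, that satisfy
\begin{equation}\label{eq:census}
\int\tilde w(X,y)\,a(dy\mid X)=1\quad\text{almost surely}.
\end{equation}
The implied outcome distribution is $\tilde w(x,y)a(dy\mid x)$.
When $Y$ has $J\geq2$ levels, we write $a(x)$ and $\mu(x)$ for the vectors with entries $a_y(x)=f(Y=y,R=1\mid x)$ and $\mu_y(x)=f(y\mid x)$.
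The profile is then a vector of length
\[
D=J(K-1).
\]

\section{Methodology}

\subsection{Model assumptions and identification}

\begin{definition}\label{def:dim}
A full-data distribution has \emph{response dimension at most $d$} if, almost surely,
\[
\pi_k(X,\cdot)=G_k\{Z(X),\cdot\},\qquad k=1,\ldots,K,
\]
for some measurable map $Z$ into an open set $\mathcal Z\subset\R^d$ and some functions $G_k:\mathcal Z\times\mathcal Y\to(0,1)$ that are locally Lipschitz in $z$ for each $y$ and continuous in $y$ for each $z$.
\end{definition}

Neither $Z$ nor $G_k$ is known.
The effect of the outcome may change between calls and may interact with the indices.
Because $\mathcal Z$ may be disconnected, unrelated models may apply in different covariate strata.

\begin{example}\label{ex:latent}
Let $Y$ be binary and $K=2$.
Suppose that a person who has not yet responded does so at call $k$ with probability $\expit\{A_k(X)+C_k\}$, where $(C_1,C_2)$ is unobserved and independent of $X$ given $Y$.
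Whatever the functions $A_k$ and the distribution of $(C_1,C_2)$ given $Y$, the response dimension is at most two.
The model fitted by \citet{li} has $C_k=\gamma Y$, and their sensitivity analysis has $C_k=\gamma_kY$.
The dimension remains at most two if $\expit$ is replaced by unknown Lipschitz links, or if unknown fractions of voters and nonvoters always respond or never respond.
\end{example}

Identification requires the covariates to move both the profile and the outcome.
Densities below are with respect to Lebesgue measure, and the statement that an expectation is zero includes its existence.

\begin{assumption}[Variation of the profile]\label{as:profile}
Some $d$ entries $s_{k_1}(X,y_1),\ldots,s_{k_d}(X,y_d)$ of the profile have a joint density.
\end{assumption}

\begin{assumption}[Variation of the observed outcome]\label{as:obs}
For almost every value of $S(X)$, every continuous $v\not\equiv0$ on $\mathcal Y$ satisfies
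$P[E\{v(Y)\mid X,R=1\}=0\mid S(X)]=0$.
\end{assumption}

Both assumptions concern observable quantities.
For turnout, Assumption~\ref{as:obs} says that turnout among respondents has no atoms across the covariate groups that share a profile.
It has the following full-data counterpart, which for turnout says that the true turnout has no atoms across the groups that share a mechanism.

\begin{assumption}[Variation of the outcome]\label{as:full}
For almost every value of $M(X)$, every continuous $v\not\equiv0$ on $\mathcal Y$ satisfies
$P[E\{v(Y)\mid X\}=0\mid M(X)]=0$.
\end{assumption}

\begin{theorem}\label{thm:id}
Suppose that Assumption~\ref{as:profile} holds for some $d\geq1$.
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:obs}, at most one compatible distribution has response dimension at most $d$.
Thus, if the response dimension is at most $d$, then $f(X,Y,R_1,\ldots,R_K)$ is identified from $f(\mathcal O)$ and $f(X)$.
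\item[(ii)] Suppose that the true distribution satisfies Assumption~\ref{as:full}, with no restriction on its response dimension.
If a compatible distribution has response dimension at most $d$, it is the true distribution.
\end{itemize}
\end{theorem}

The proofs of all theorems are in Section~\ref{sec:proofs} of the Supplementary Material.
The idea here is that $d$ indices are used up in producing a $d$-dimensional spread of profiles.
Only countably many weight functions can then go with a given profile.
The census supplies one equation \eqref{eq:census} for every group with that profile, and these equations exclude each false candidate.

Part (ii) says that, under Assumptions~\ref{as:profile} and~\ref{as:full}, the dimension restriction is true if and only if it fits the observed distribution.
In contrast, for a categorical outcome SOR fits whether or not it is true.
Assumption~\ref{as:full} itself cannot be checked from the observed data.

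Theorem~\ref{thm:id} allows a continuous outcome.
The profile then has infinitely many entries, so two calls place no upper limit on $d$.
For a categorical outcome there is a limit, and it is exact.

\begin{theorem}\label{thm:sharp}
Let $Y$ have $J$ levels, with smallest value $y_-$ and largest value $y_+$.
\begin{itemize}
\item[(i)] Suppose that the table $\{f(Y=y,T=k\mid X,R=1)\}_{y,k}$ has a density on the probability simplex.
Then Assumptions~\ref{as:profile} and~\ref{as:obs} hold with $d=J(K-1)$, and at most one compatible distribution has response dimension at most $J(K-1)$.
\item[(ii)] For every observed-data distribution, the values of $E(Y)$ over the compatible distributions of response dimension at most $J(K-1)+1$ form the whole worst-case interval
\[
\bigl(E(RY)+y_-P(R=0),\ E(RY)+y_+P(R=0)\bigr).
\]
\end{itemize}
\end{theorem}

Each callback thus pays for exactly $J$ unknown indices.
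With two calls, SOR with an unrestricted odds ratio function has $J+1$ indices, so it lies just above the threshold.
It identifies the distribution because its form is declared known, and neither that result nor ours implies the other.

For two calls, the dimension restriction follows from a condition that involves no scale and no smoothness, in the spirit of the rank invariance used by \citet{ai}.

\begin{corollary}\label{cor:rank}
Let $Y$ be categorical and $K=2$. Suppose that, for $k=1,2$ and all $x,x',y,y'$,
\begin{equation}\label{eq:rank}
\{\pi_k(x,y)-\pi_k(x',y)\}\{\pi_k(x,y')-\pi_k(x',y')\}\geq0 .
\end{equation}
Then the response dimension is at most two.
In particular, \eqref{eq:rank} identifies turnout if $s_1(X,0)$, $s_1(X,1)$ and $f(Y=1\mid X,R=1)$ have a joint density.
\end{corollary}

Condition \eqref{eq:rank} says that if voters in one group answer a call more readily than voters in another, then its nonvoters answer at least as readily too.
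The ranking may differ between the calls.
The next result, proved in Section~\ref{sec:further}, checks the variation assumptions in Example~\ref{ex:latent}.

\begin{proposition}\label{prop:latent}
In Example~\ref{ex:latent}, suppose that $E(e^{C_1})<\infty$, that $C_2$ is not independent of $Y$, and that $\{A_1(X),A_2(X),\mu_1(X)\}$ has a density.
Then Assumptions~\ref{as:profile}--\ref{as:full} hold with $d=2$.
\end{proposition}

For instance, the density condition holds if $X$ has a density and $A_1$, $A_2$ and $\logit\mu_1$ are affine with linearly independent slope vectors.
Every covariate may enter all three.
In that case, when $C_k=\gamma_kY$ and $\gamma_2\neq0$, the sensitivity parameter $\gamma_2-\gamma_1$ of \citet{li} is itself identified.

\subsection{Identification with overreporting}

Let $Y\in\{0,1\}$ indicate voting, and suppose that we observe a report $Y^*$ in its place.
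Voters report $Y^*=1$.
A responding nonvoter reports $Y^*=1$ with an unknown probability $\eta(X)\in[0,1)$ that is the same at every call.
The full-data distribution now includes $\eta$, and in Definition~\ref{def:dim} we also require $\eta$ to be a locally Lipschitz function of $Z$.
Here $D=2(K-1)$.

The following functions of $x$ are observable, for $k<K$:
\begin{align*}
b&=f(Y^*=0,R=1\mid x),& r&=f(R=1\mid x),\\
\sigma_k&=f(T=k\mid x,Y^*=0,R=1),& u_k&=f(T=k\mid x)-\sigma_kr .
\end{align*}

\begin{assumption}\label{as:over}
The vector $(\sigma_1,\ldots,\sigma_{K-1},u_1,\ldots,u_{K-1},b)(X)$ has a density.
\end{assumption}

Put $V=(b,u_1,r)$ and $H=(\sigma_1,\ldots,\sigma_{K-1},u_2/u_1,\ldots,u_{K-1}/u_1)$, so that $H=\sigma_1$ for two calls.
A \emph{quadric} is the zero set in $\R^3$ of a nonzero polynomial of degree at most two.

\begin{theorem}\label{thm:over}
Suppose that Assumption~\ref{as:over} and one of the following conditions hold.
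\begin{itemize}
\item[(i)] For almost every value of $H$, the conditional distribution of $V$ gives probability zero to every quadric.
\item[(ii)] $K=2$, and in the true distribution $\pi_k=\expit\{A_k(x)+\gamma_ky\}$, $\eta$ is constant and $\gamma_2u_1(X)>0$ almost surely.
\end{itemize}
Then at most one compatible distribution has response dimension at most $2(K-1)$.
Under this dimension restriction, true turnout, the propensity scores and the overreporting rate are therefore identified at almost every $x$.
\end{theorem}

The argument for Theorem~\ref{thm:id} does not apply, because the profile of reported voters now depends on turnout.
Instead, with $p_y=f(R=1\mid x,y)$, we have
\begin{equation}\label{eq:line}
\begin{gathered}
V=(1-\mu_1)Q_0+\mu_1Q_1,\\
Q_0=p_0\,(1-\eta,\,0,\,1),\qquad Q_1=p_1\bigl(0,\,s_1(x,1)-s_1(x,0),\,1\bigr).
\end{gathered}
\end{equation}
As turnout varies under a fixed mechanism, $V$ moves along a line.
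Given $H$, one index remains free, and these lines sweep out a ruled surface.
A second explanation of the data would give the surface a second ruling, which only a quadric can have.

Condition (i) is observable.
The logistic model with constant $\eta$ turns out to produce a quadric, which is why condition (ii) is treated separately.
There the second ruling exists but does not correspond to any probability model.
The competing distributions in (ii) need not be logistic or have constant $\eta$.
When $\gamma_2>0$, the sign condition says that responding voters respond earlier than responding nonvoters.
It holds automatically if $\gamma_1=\gamma_2\neq0$.
The threshold cannot be raised, by Theorem~\ref{thm:sharp}(ii) applied to $Y^*$ with $\eta=0$.

\subsection{Estimation methods}

We return to a truthfully reported outcome with $J$ levels and estimate $\theta=E\{m(X,Y)\}$, where $|m|\leq1$.

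\subsubsection{Estimation from a finite census table}

Census tables have finitely many cells, and the dimension restriction may hold only approximately.
Our first estimator allows for both.
It explains the table with as few response types as possible.

Let cell $i=1,\ldots,N$ have census share $f_i$ and parameters $(S_i,w_i,\mu_i)$, so that $a_{iy}=\mu_{iy}/w_{iy}$ and $\theta=\sum_{i,y}f_i\,m(i,y)\mu_{iy}$.
Write $|\cdot|$ for the maximum norm.
Let $B\geq1$ be a known constant with $f_i\leq B/N$ and $|w_i|\leq B$.
We treat the cell parameters as independent random vectors that satisfy quantitative forms of Assumptions~\ref{as:profile} and~\ref{as:full}.
Namely, for all $s$, all $t>0$ and all $v$ with $|v|=1$,
\begin{equation}\label{eq:smallball}
P(|S_i-s|\leq t)\leq Bt^d,\qquad P(|v^\T\mu_i|\leq t\mid S_i,w_i)\leq Bt .
\end{equation}
Let $(\hat S_i,\hat a_i)$ be cell estimates, such as sample proportions, and fix $\epsilon\in(0,1)$.
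A \emph{type} is a point $(s,w)\in[0,1]^D\times[0,B]^J$ whose coordinates are multiples of $\epsilon$.
It \emph{fits} cell $i$ if
\[
|s-\hat S_i|\leq3\epsilon,\qquad|w^\T\hat a_i-1|\leq(B+2)\epsilon .
\]
Choose a smallest collection of types that contains a fit for every cell, and let $\hat{\mathcal N}$ be its size.
Give cell $i$ the weights $\hat w_i$ of any chosen type that fits it, and set
$\hat\theta_{\rm type}=\sum_{i,y}f_i\,m(i,y)\hat a_{iy}\hat w_{iy}$.
Let $\mathcal N(\epsilon)$ be the number of balls of radius $\epsilon$ needed to cover the true mechanisms $(S_i,w_i)$.

\begin{theorem}\label{thm:cells}
Assume \eqref{eq:smallball} and let $\alpha\in(0,1)$.
Outside an event of probability at most $\alpha$, the following holds.
If $|\hat S_i-S_i|\leq\epsilon$ and $\sum_y|\hat a_{iy}-a_{iy}|\leq\epsilon$ for all $i$, then $\hat{\mathcal N}\leq\mathcal N(\epsilon)$ and
\[
|\hat\theta_{\rm type}-\theta|\leq B\epsilon+\hat{\mathcal N}\left\{2B^5(4\epsilon)^{d+1}+B^2\,\frac{JK\log(2B/\epsilon)+\log(1/\alpha)}{N}\right\}.
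\]
\end{theorem}

The theorem assumes no dimension restriction, and its bound depends on the observed number of types.
Suppose now that the mechanisms lie within distance $\rho$ of a fixed Lipschitz image of $[0,1]^d$, that $n/N$ people are sampled in each cell, and that the $a_{iy}$ are bounded away from zero.
Take $\epsilon$ to be a large multiple of
\[
\rho+(N\log N/n)^{1/2}+(\log N/N)^{1/(d+1)},
\]
and suppose that it tends to zero.
By Hoeffding's inequality, the sample proportions have the required accuracy with probability tending to one.
Since $\mathcal N(\epsilon)=O(\epsilon^{-d})$, the error is $O_p(\epsilon)$.
A departure of size $\rho$ from the dimension restriction thus adds only $O(\rho)$ to the error bound.

\subsubsection{Efficient estimation}

Now let the covariates be continuous, and suppose that the profile determines the weights, so that $w(x,y)=\Omega_y\{S(x)\}$ for an unknown function $\Omega$.
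This holds in Example~\ref{ex:latent} with $C_k=\gamma_kY$ and $\gamma_2\neq0$; see \eqref{eq:ratio}.
Let $\partial_{yk}$ denote the derivative with respect to the profile entry $s_k(\cdot,y)$.
For a function $e(x,y)$, define
\[
\Xi(e)=R\left[\Omega_Y(S)e(X,Y)+\sum_{k<K}\frac{I(T=k)-s_k(X,Y)}{a_Y(X)}\sum_ya_y(X)e(X,y)\,\partial_{Yk}\Omega_y(S)\right],
\]
where $S=S(X)$.
The first term is inverse probability weighting, and the second corrects for estimation of the profile.
Let $c_0(X)=E\{\Xi(1)^2\mid X\}\geq1$ and $c_1(X)=E\{\Xi(1)\Xi(m)\mid X\}$, and put
\[
g_y=a_y\Bigl\{m(X,y)-\frac{c_1}{c_0}\Bigr\},\qquad
\lambda(S)=E\Bigl(\frac{aa^\T}{c_0}\Bigm|S\Bigr)^{-1}E(g\mid S),\qquad
h=\frac{c_1+a^\T\lambda(S)}{c_0}.
\]
By construction,
\begin{equation}\label{eq:balance}
E[a_y(X)\{m(X,y)-h(X)\}\mid S]=0\quad\text{for every }y.
\end{equation}
Thus $h$ plays the role of the representer in the shadow variable method of \citet{lmt}.

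\begin{assumption}\label{as:smooth}
\begin{itemize}
\item[(a)] $S(X)$ lies in a bounded Lipschitz domain in $\R^D$, on which its density is bounded above and away from zero.
The functions $a_y$, $s_1,\ldots,s_K$ and $w-1$, and the eigenvalues of $E(aa^\T\mid S)$, are bounded away from zero.
\item[(b)] For a known $B$, $\lambda$ belongs to the class $\mathcal L$ of maps $[0,1]^D\to\R^J$ that are bounded by $B$ and $B$-Lipschitz.
Moreover, $w=\Omega(S)$, where $\Omega$ belongs to the class $\mathcal C$ of members of $\mathcal L$ whose partial derivatives are in $\mathcal L$.
\end{itemize}
\end{assumption}

Split $n$ independent observations into two halves.
From the first, obtain estimates $\hat a$ and $\hat S$ that form valid probabilities, with $\hat a_y$ bounded away from zero.
With $E_f$ denoting the census average, calibrate the weights by
\[
\hat\Omega\in\arg\min_{\Omega'\in\mathcal C}E_f\{\hat a^\T\Omega'(\hat S)-1\}^2 .
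\]
Substitute $(\hat a,\hat S,\hat\Omega)$ to obtain $\hat\Xi$, $\hat c_0$, $\hat c_1$ and $\hat g$, truncating $\hat c_0$ below at one.
Let
\[
\hat\lambda\in\arg\min_{\lambda'\in\mathcal L}E_f\bigl[\{\hat a^\T\lambda'(\hat S)\}^2/\hat c_0-2\hat g^\T\lambda'(\hat S)\bigr],\qquad
\hat h=\{\hat c_1+\hat a^\T\hat\lambda(\hat S)\}/\hat c_0 .
\]
Average $\hat\Xi(m-\hat h)+E_f(\hat h)$ over the second half.
Exchange the halves and average the two results, as in \citet{dml}, to obtain $\hat\theta_{\rm eff}$.

\begin{theorem}\label{thm:eff}
Suppose that Assumption~\ref{as:smooth} holds and that $\delta_n=\|\hat a-a\|+\|\hat S-S\|=o_p(n^{-1/3})$, where $\|\cdot\|$ is the $L^2$ norm under $f(X)$.
Then, with $\phi=\Xi(m-h)$, we have $E(\phi)=0$ and
\[
\hat\theta_{\rm eff}-\theta=\frac1n\sum_{i=1}^n\phi(\mathcal O_i)+o_p(n^{-1/2}).
\]
The function $\phi$ is the efficient influence function for the tangent space generated by perturbing $\mu$, $S$ and $\Omega$ with $f(X)$ fixed.
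\end{theorem}

The rate condition concerns only ordinary nonparametric regressions.
At the usual rates, it holds when their H\"older smoothness exceeds the number of continuous covariates.

\section{Numerical illustration}

Table~\ref{tbl:1} gives population probabilities for two groups with turnout $0.8$ and $0.6$.
In both, $(\pi_1,\pi_2)$ is $(0.4,0.25)$ for voters and $(0.2,0.125)$ for nonvoters.
The odds ratios at the two calls are $8/3$ and $7/3$.
This modest departure from stableness moves the turnout implied by SOR down by eight or nine points.

The two groups visibly share a profile: the first call accounts for $8/11$ of responding voters and $2/3$ of responding nonvoters.
If they also share the weights $w_0$ and $w_1$ for nonvoters and voters, \eqref{eq:census} reads
$0.06w_0+0.44w_1=1$ and $0.12w_0+0.33w_1=1$.
The solution $w_0=10/3$, $w_1=20/11$ recovers both turnouts.
Theorem~\ref{thm:id} shows that, with a continuum of groups, one need not know which groups share weights.

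\begin{table}[ht]
\centering
\caption{Two groups with a common callback profile}\label{tbl:1}
\begin{tabular}{cccccccc}
\toprule
&\multicolumn{2}{c}{$f(Y=1,T\mid x)$}&\multicolumn{2}{c}{$f(Y=0,T\mid x)$}&\multicolumn{3}{c}{Turnout}\\
Group&$T=1$&$T=2$&$T=1$&$T=2$&True&Respondents&SOR\\
\midrule
1&0.32&0.12&0.04&0.02&0.80&0.88&0.71\\
2&0.24&0.09&0.08&0.04&0.60&0.73&0.52\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

Callback data and a census can take the place of a known response model.
When the covariates vary enough, $K$ calls support $J(K-1)$ unknown indices and no more.
For turnout, overreporting does not lower this number under the conditions of Theorem~\ref{thm:over}.

The price is variation in the covariates.
For turnout with two calls and two smooth indices, at least three continuous covariates are needed, or a table with many cells.
Our exact identification results do not apply to the 72 demographic cells used for the NRFU study, and we have not assessed the estimators on simulated or real samples.
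Assumption~\ref{as:profile} with $d=J(K-1)$ fails under missingness at random, so estimates should be expected to be imprecise near that case.
Models in which turnout is itself determined by the mechanism violate Assumption~\ref{as:full}.
This can occur in the discrete choice model of \citet{li} when the latent factor is independent of the covariates.
Such models, and estimation under overreporting, remain to be studied.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\section*{Supplementary Material}

\section{Further illustration for the assumptions}\label{sec:further}

\subsection{Proof of Proposition~\ref{prop:latent}}

Put $e_k=\expit(z_k+C_k)$ and
\[
q_1(z,y)=E(e_1\mid Y=y),\qquad q_2(z,y)=E\{(1-e_1)e_2\mid Y=y\}.
\]
At $z=\{A_1(x),A_2(x)\}$ we have $\logit s_1(x,y)=\rho_y(z)$, where $\rho_y=\log(q_1/q_2)$.
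Since $\expit$ is bounded and holomorphic on $|\operatorname{Im}z|<\pi/2$, the $\rho_y$ are real analytic on $\R^2$.
Let $\kappa_y(z_2)=E(e_2\mid Y=y)$.
As $z_1\to-\infty$, dominated convergence with $e^{-z_1}e_1\leq e^{C_1}$ gives
\[
\partial\rho_y/\partial z_1\to1,\qquad\partial\rho_y/\partial z_2\to-(\log\kappa_y)'(z_2).
\]
The Jacobian determinant of $(\rho_0,\rho_1)$ therefore tends to $\{\log(\kappa_0/\kappa_1)\}'(z_2)$.

If this determinant vanished identically, then $\kappa_0=\kappa_1$, because both tend to one as $z_2\to\infty$.
But $\kappa_y$ is the distribution function of $\varepsilon-C_2$ given $Y=y$, where $\varepsilon$ is an independent logistic variable.
The logistic characteristic function has no zeros, so $C_2$ would be independent of $Y$.
By analyticity, the determinant is thus nonzero almost everywhere.

Next, $\logit f(Y=1\mid x,R=1)$ equals $\logit\mu_1$ plus a smooth function of $z$.
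The map from $(z,\mu_1)$ to the profile and the respondents' turnout is hence a local diffeomorphism almost everywhere.
Its image has a density, which gives Assumptions~\ref{as:profile} and~\ref{as:obs}.
Finally, $\mu_1(X)$ has a density given $(A_1,A_2)$, and hence given $M(X)$, which is a function of $(A_1,A_2)$.
This gives Assumption~\ref{as:full}. \qed

\subsection{The conditions of Theorem~\ref{thm:over}}

In the logistic model $\pi_k=\expit(A_k+\gamma_ky)$ with two calls,
\begin{equation}\label{eq:ratio}
\frac{s_1(x,y)}{s_2(x,y)}=\frac{\pi_1}{(1-\pi_1)\pi_2}=e^{\gamma_1y}e^{A_1}+e^{(\gamma_1-\gamma_2)y}e^{A_1-A_2}.
\end{equation}
If $\gamma_2\neq0$, these two linear equations determine $(A_1,A_2)$ from the profile.
If $\gamma_1=\gamma_2\neq0$, they show that $u_1$ has the sign of $\gamma_2$.

Under condition (ii), Assumption~\ref{as:over} holds whenever $(A_1,A_2,\mu_1)$ has a density.
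To see this, replace $(A_1,A_2)$ by the coordinates $(A_1,\sigma_1)$.
For fixed $\sigma_1$ we have $b=(1-\mu_1)\beta(A_1)$ and $u_1=\mu_1U(A_1)$, where $\beta=(1-\eta)\expit(A_1)/\sigma_1$ and $U\neq0$.
The Jacobian determinant in $(A_1,\mu_1)$ is $(1-\mu_1)\beta'U+\mu_1\beta U'$, which vanishes for at most one value of $\mu_1$.

For condition (i), suppose that Assumption~\ref{as:over} and the dimension restriction hold.
It then suffices that, given $H$, one of the points $Q_0$ and $Q_1$ gives probability zero to every conic in its coordinate plane.
Indeed, suppose that a polynomial of degree at most two vanishes at $V$ with positive conditional probability.
Since $bu_1\neq0$, we may remove any factors $b$ or $u_1$.
Step~1 in Section~\ref{sec:overproof} shows that $\mu_1$ has a density given $Z$.
So with positive probability the polynomial vanishes on the whole line \eqref{eq:line}, including $Q_0$ and $Q_1$.

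\section{Proof of theorems}\label{sec:proofs}

We use the following standard consequences of Rademacher's theorem and the area formula \citep[3.1.6, 3.2.2 and 3.2.3]{federer}.

\begin{lemma}\label{lem:area}
Let $\psi$ be a locally Lipschitz map from an open set $U\subset\R^p$ to $\R^p$, and let $U_1$ be the set on which it has an invertible derivative.
\begin{itemize}
\item[(a)] $\psi$ maps null sets to null sets. Hence a random vector $\xi\in U$ has a density if $\psi(\xi)$ has one.
\item[(b)] $\psi(U\setminus U_1)$ is null, and $U_1$ is a countable union of Borel sets on each of which $\psi$ is injective with a Lipschitz inverse.
Hence almost every point of $\R^p$ has at most countably many preimages.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:id} and Corollary~\ref{cor:rank}}

The profile and the mechanism take values in Polish spaces of continuous functions, and we use regular conditional distributions of $X$ given them.
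By continuity and full support, all compatible distributions have the same $S(x)$ for almost every $x$.

Take a compatible distribution with a representation $(Z,G)$ as in Definition~\ref{def:dim}.
Let $w_z$ be the weight function computed from $G(z,\cdot)$.
Let $\psi(z)$ be the $d$ profile entries named in Assumption~\ref{as:profile}, also computed from $G(z,\cdot)$.
The map $\psi:\mathcal Z\to\R^d$ is locally Lipschitz.
For a profile $s$ whose corresponding entries are $s^*$, put $\mathcal W(s)=\{w_z:\psi(z)=s^*\}$.
By Assumption~\ref{as:profile} and Lemma~\ref{lem:area}(b), almost surely
\begin{equation}\label{eq:countable}
\mathcal W\{S(X)\}\text{ is countable and contains this distribution's weight function at }X.
\end{equation}

(i) Let $w$ and $\tilde w$ be the weights of two such distributions, with sets $\mathcal W$ and $\tilde{\mathcal W}$.
Condition on $S(X)=s$, for $s$ outside a null set.
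By \eqref{eq:countable}, the function $v_X=w(X,\cdot)-\tilde w(X,\cdot)$ lies almost surely in the fixed countable set $\mathcal W(s)-\tilde{\mathcal W}(s)$.
By \eqref{eq:census}, $\int v_X(y)\,a(dy\mid X)=0$ almost surely.
For each nonzero $v$ in that set, Assumption~\ref{as:obs} gives
\[
P\{v_X=v\mid S(X)=s\}\leq P\Bigl\{\int v(y)\,a(dy\mid X)=0\Bigm|S(X)=s\Bigr\}=0 .
\]
Summing over $v$ shows that $w(X,\cdot)=\tilde w(X,\cdot)$ almost surely.
The two distributions are therefore equal.

(ii) Let $\tilde w$ be the weights of the compatible distribution.
Condition on a value of the true mechanism, which fixes the profile $s$ and the true weight function $w$.
By \eqref{eq:countable}, $v_X=\tilde w(X,\cdot)/w-1$ lies in a fixed countable set.
By \eqref{eq:census}, $\int v_X(y)f(dy\mid X)=0$.
Assumption~\ref{as:full} excludes each nonzero member of the set, as above. \qed

\medskip
For the corollary, put $Z_k(x)=\sum_y\logit\pi_k(x,y)$.
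By \eqref{eq:rank}, no two of the differences $\logit\pi_k(x,y)-\logit\pi_k(x',y)$ have opposite signs.
Each is therefore at most $|Z_k(x)-Z_k(x')|$ in absolute value.
Thus $\logit\pi_k(\cdot,y)$ is a 1-Lipschitz function of $Z_k$, and this function extends to $\R$.
This is Definition~\ref{def:dim} with $d=2$.
The stated density condition implies Assumptions~\ref{as:profile} and~\ref{as:obs}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

(i) The interior of the simplex of tables is diffeomorphic to the set of pairs $(S,\bar\mu)$, where $\bar\mu_y=f(y\mid X,R=1)$.
So $S(X)$ has a density on $\R^D$, and $\bar\mu$ has a conditional density on its own simplex.
For $v\neq0$, the set $\{v^\T\bar\mu=0\}$ is null in that simplex.
Both assumptions hold, and Theorem~\ref{thm:id}(i) applies.

(ii) For $\tau\in\R$, define
\[
\tilde w(x,y)=1+c(x)e^{\tau y},\qquad c(x)=\frac{f(R=0\mid x)}{\sum_ye^{\tau y}a_y(x)}>0 .
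\]
These weights satisfy \eqref{eq:census}.
By \eqref{eq:pi}, the resulting propensity scores are smooth functions of $\{S(x),c(x)\}$ on an open subset of $\R^{D+1}$.
The implied mean is
\[
E(RY)+E\left\{f(R=0\mid X)\,\frac{\sum_yye^{\tau y}a_y(X)}{\sum_ye^{\tau y}a_y(X)}\right\}.
\]
By dominated convergence, it is continuous in $\tau$ and tends to the two endpoints as $\tau\to\pm\infty$.
Conversely, every compatible mean lies strictly between the endpoints, because every outcome level occurs among nonrespondents. \qed

\subsection{Proof of Theorem~\ref{thm:over}}\label{sec:overproof}

Write $\mu$ for $\mu_1(X)$ and $u$ for $u_1$.
By Assumption~\ref{as:over}, $u\neq0$ almost surely and $(H,b,u)$ has a density on $\R^{D+1}$.

\medskip\noindent\emph{Step 1: the lines of a compatible distribution.}
Take a compatible distribution of response dimension at most $D$.
Since $\eta$ does not depend on the call,
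\begin{equation}\label{eq:u}
\sigma_k=s_k(x,0),\qquad u_k=\mu p_1\{s_k(x,1)-s_k(x,0)\}.
\end{equation}
Together with $b=(1-\mu)(1-\eta)p_0$ and $r=(1-\mu)p_0+\mu p_1$, this gives \eqref{eq:line}.
Shrink $\mathcal Z$ to the open set on which $s_1(\cdot,1)\neq s_1(\cdot,0)$.
Then $H\in\R^{D-1}$, $Q_0$ and $Q_1$ are locally Lipschitz functions of $z$.

Let $\ell(z)$ be the line through $Q_0$ and $Q_1$.
Its only point with second coordinate zero is $Q_0$, and its only point with first coordinate zero is $Q_1$.
The line and the observables therefore determine $\mu$, $\eta$, $p_0$ and $p_1$, and then all $s_k$ by \eqref{eq:u}.
It suffices to show that any two such distributions have the same line almost surely.

The map $(z,\mu)\mapsto(H,b,u)$ is locally Lipschitz between subsets of $\R^{D+1}$.
By Lemma~\ref{lem:area}(a), $(Z,\mu)$ has a density.
By Lemma~\ref{lem:area}(b), the map has an invertible derivative at $(Z,\mu)$ almost surely, so the derivative of $H$ has rank $D-1$ at $Z$.
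For some coordinate $j$, the map $z\mapsto\{H(z),z_j\}$ then has an invertible derivative at $Z$.
Applying Lemma~\ref{lem:area}(b) again, $Z$ lies almost surely in a countable union of Borel pieces, on each of which it is a Lipschitz function of $H$ and one coordinate $t=Z_j$.
Extend each of these functions to a Lipschitz map on $\R^D$.

\medskip\noindent\emph{Step 2: condition (i).}
Mark a second distribution by tildes, and suppose that $\ell\neq\tilde\ell$ with positive probability.
Then there is an event $F$ of positive probability on which $\ell\neq\tilde\ell$ and each of $Z$ and $\tilde Z$ lies in one fixed piece.
Work conditionally on $F$.
This preserves the existence of densities and condition (i), since the new law is absolutely continuous with respect to the old one.
We can write the lines as $\ell(H,t)$ and $\tilde\ell(H,\tilde t)$.

The two lines are distinct and both contain $V$, so they are not parallel.
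On the open set of $(H,t,\tilde t)$ where the lines are defined and not parallel, the point of $\ell$ nearest to $\tilde\ell$ is locally Lipschitz.
Thus $(H,b,u)$ is a locally Lipschitz function of $(H,t,\tilde t)\in\R^{D+1}$.
By Lemma~\ref{lem:area}(a), $(H,t,\tilde t)$ has a density.
Also, $(H,\tilde t)$ and $\tilde Z$ determine each other and $(\tilde Z,\tilde\mu)$ has a density.
Hence $V$ has no atoms given $(H,\tilde t)$.

Fix a value of $H$ outside a null set and drop it from the notation.
Write the density of $(t,\tilde t)$ as $p(\tilde t)p(t\mid\tilde t)$.
Draw $\tilde t$ from $p(\tilde t)$, and then $t_1,t_2,t_3$ independently from $p(\cdot\mid\tilde t)$.
Almost surely, $\tilde\ell(\tilde t)$ meets $\ell(t_1)$, $\ell(t_2)$ and $\ell(t_3)$ at three distinct points, because these points are independent draws from an atomless distribution.
The joint density of the four draws is $p(\tilde t)\prod_jp(t_j\mid\tilde t)$.
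By Fubini's theorem, there are fixed $t_1,t_2,t_3$ for which the set $A$ of values $\tilde t$ with this property has $\int_Ap(\tilde t)\,d\tilde t>0$.

Polynomials of degree at most two on $\R^3$ form a space of dimension ten.
Some nonzero such polynomial therefore vanishes at three chosen points on each of $\ell(t_1)$, $\ell(t_2)$ and $\ell(t_3)$, and hence on these lines.
For $\tilde t\in A$ it vanishes at three distinct points of $\tilde\ell(\tilde t)$, and hence on that line.
So it vanishes at $V$ with positive conditional probability, which contradicts (i).

\medskip\noindent\emph{Step 3: condition (ii).}
Put $g_k=e^{\gamma_k}$, noting that $g_2\neq1$.
Let $\sigma=\sigma_1$ and $c=\sigma/(1-\sigma)$.
For fixed $\sigma$, and with the true $\eta$, define linear coordinates on $\R^3$ by
\[
v_0=\sigma b/(1-\eta),\qquad v_1=u+\sigma r-v_0,\qquad v_2=r-v_0/\sigma-v_1 .
\]
Then $u=(1-\sigma)(v_1-cv_2)$ identically.
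At $V(x)$, these coordinates are the true probabilities, given $x$, that $(Y,T)$ equals $(0,1)$, $(1,1)$ and $(1,2)$.
Define the affine functions
\[
L_1=1-v_0-v_1,\qquad L_2=v_0+\frac{v_1}{g_1},\qquad L_3=v_2,\qquad L_4=\frac{g_2v_1/g_1-cv_2}{g_2-1}.
\]
Now let $t=e^{A_1(x)}$.
At $V(x)$, the first-call odds give $L_2=tL_1$, and \eqref{eq:ratio} gives $L_4=tL_3$.
These two equations are independent and hold for every $\mu$, so they define the true line.
In particular, $V$ lies on the quadric $L_1L_4=L_2L_3$, which depends on $x$ only through $\sigma$.
All four $L_j$ are positive at $V$.

Take any compatible distribution of response dimension at most two.
Given $\tilde Z$, the value of $\sigma$ is fixed and $\tilde\mu$ has a density.
Hence $\tilde\ell$ lies in the quadric almost surely.
Parametrize $\tilde\ell$ affinely by $\xi$, with $V$ at $\xi=0$, and write $L_j=L_j(V)(1+l_j\xi)$ along it.
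Then $(1+l_1\xi)(1+l_4\xi)=(1+l_2\xi)(1+l_3\xi)$ for all $\xi$.
If $(l_1,l_4)=(l_2,l_3)$, then $\tilde\ell$ is the true line.
Otherwise $(l_1,l_4)=(l_3,l_2)$, so that $L_3=\kappa L_1$ and $L_4=\kappa L_2$ on $\tilde\ell$ for some $\kappa>0$.

We rule out this second case.
At $\tilde Q_y$ we have $L_1=1-u-\sigma r=1-\tilde\pi_1(x,y)>0$.
So $L_1$ and $v_2=\kappa L_1$ are positive on the segment from $\tilde Q_0$ to $\tilde Q_1$.
On this segment put $\tau=L_2/L_1=L_4/L_3$.
Then
\[
\frac{u}{v_2}=(1-\sigma)\Bigl[\frac{g_1}{g_2}\{c+(g_2-1)\tau\}-c\Bigr],\qquad
\frac{v_0}{v_2}=\frac\tau\kappa-\frac{c+(g_2-1)\tau}{g_2}.
\]
The first identity shows that $\gamma_2u/v_2$ is strictly increasing in $\tau$.
It is positive at $V$, where $\tau=t$, and zero at $\tilde Q_0$.
Hence $\tau<t$ at $\tilde Q_0$.
The right side of the second identity is affine in $\tau$, negative at $\tau=0$ and positive at $\tau=t$.
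It is zero at $\tilde Q_1$, so $\tau<t$ there too.
Thus the affine function $L_2-tL_1$ is negative at both ends of the segment.
But it vanishes at $V$, which lies on the segment.
This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:cells}}

For a type $(s,w)$, put
\[
\xi_i=|w-w_i|\,I\{|s-S_i|\leq4\epsilon,\ |(w-w_i)^\T a_i|\leq4B\epsilon\}\in[0,B].
\]
We have $(w-w_i)^\T a_i=v^\T\mu_i$, where $v_y=(w_y-w_{iy})/w_{iy}$ and $|v|\geq|w-w_i|/B$.
By \eqref{eq:smallball},
\[
E(\xi_i\mid S_i,w_i)\leq4B^3\epsilon\,I(|s-S_i|\leq4\epsilon),\qquad E(\xi_i)\leq B^4(4\epsilon)^{d+1}.
\]
Moreover, $E(e^{\xi_i/B})\leq\exp\{2E(\xi_i)/B\}$, and there are at most $(2B/\epsilon)^{JK}$ types.
By Markov's inequality and a union bound, with probability at least $1-\alpha$ every type satisfies
\begin{equation}\label{eq:votes}
\sum_i\xi_i\leq2NB^4(4\epsilon)^{d+1}+B\{JK\log(2B/\epsilon)+\log(1/\alpha)\}.
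\end{equation}

Suppose that the cell estimates have the stated accuracy.
A type within $2\epsilon$ of $(S_i,w_i)$ fits cell $i$, since $w_i^\T a_i=1$ and $\sum_ya_{iy}\leq1$.
The centers of an optimal cover may be taken in $[0,1]^D\times[0,B]^J$, and rounding them down to types shows that $\hat{\mathcal N}\leq\mathcal N(\epsilon)$.
Conversely, if a type fits cell $i$, then $|s-S_i|\leq4\epsilon$ and $|w^\T a_i-1|\leq(2B+2)\epsilon\leq4B\epsilon$, so $\xi_i=|w-w_i|$.
Hence $\sum_i|\hat w_i-w_i|$ is at most $\hat{\mathcal N}$ times the right side of \eqref{eq:votes}.
The result follows from
$|\hat\theta_{\rm type}-\theta|\leq B\epsilon+(B/N)\sum_i|\hat w_i-w_i|$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

Condition on the first half of the sample and assume that $\delta_n\leq1$.
All implied constants below are nonrandom.
The minimizers exist because $\mathcal C$ and $\mathcal L$ are compact in the uniform norm.

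\medskip\noindent\emph{Nuisance rates.}
Uniformly over $\Omega'\in\mathcal C$, we have $\|\hat a^\T\Omega'(\hat S)-a^\T\Omega'(S)\|=O(\delta_n)$.
Since $a^\T\Omega(S)=1$, the definition of $\hat\Omega$ gives $\|a^\T(\hat\Omega-\Omega)(S)\|=O(\delta_n)$.
The eigenvalue condition then gives
\begin{equation}\label{eq:omega}
\|(\hat\Omega-\Omega)(S)\|=O(\delta_n).
\end{equation}
On a bounded Lipschitz domain, $\|v\|_{W^{1,2}}^2\leq C\|v\|_{L^2}\|v\|_{W^{2,2}}$ \citep[Theorem 5.2]{af}.
Hence $\|\nabla(\hat\Omega-\Omega)(S)\|=O(\delta_n^{1/2})$.
The functions $c_0$, $c_1$ and $g$ are bounded Lipschitz functions of $\{a,S,\Omega(S),\nabla\Omega(S)\}$ on the relevant range, so their estimates have errors $O(\delta_n^{1/2})$.

Let $\hat F$ be the criterion defining $\hat\lambda$, and let $F$ be the same criterion with the true functions.
Put $\Delta=\|(\hat\lambda-\lambda)(S)\|$.
For some constant $c>0$,
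\[
F(\hat\lambda)-F(\lambda)=E[\{a^\T(\hat\lambda-\lambda)(S)\}^2/c_0]\geq c\Delta^2 .
\]
Compare this with $\hat F(\hat\lambda)-\hat F(\lambda)\leq0$.
Replacing $\hat S$ by $S$ inside $\hat\lambda$ and $\lambda$ changes the latter difference by $O(\delta_n)$.
Replacing $(\hat a,\hat c_0,\hat g)$ by $(a,c_0,g)$ then changes it by $O(\delta_n^{1/2}\Delta)$.
So $\Delta=O(\delta_n^{1/2})$, and $\|\hat h-h\|=O(\delta_n^{1/2})$.

\medskip\noindent\emph{Asymptotic linearity.}
For any bounded $e$, $E\{\Xi(e)\}=E\{\sum_ya_ye_y\Omega_y(S)\}=E\{e(X,Y)\}$, where $e_y=e(X,y)$.
By \eqref{eq:balance}, $E(\phi)=0$.
Put $\hat e=m-\hat h$.
In the expectation of the correction term of $\hat\Xi(\hat e)$, replacing $\hat a$ by $a$ costs $O(\delta_n^2)$.
Taylor's theorem then gives
\begin{align*}
E\{\hat\Xi(\hat e)\}
&=E\sum_ya_y\hat e_y\{\hat\Omega_y(\hat S)+\nabla\hat\Omega_y(\hat S)^\T(S-\hat S)\}+O(\delta_n^2)\\
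&=E\sum_ya_y\hat e_y\hat\Omega_y(S)+O(\delta_n^2).
\end{align*}
Subtract $\theta-E_f(\hat h)=E\sum_ya_y\hat e_y\Omega_y(S)$.
By \eqref{eq:balance} and \eqref{eq:omega},
\[
E\{\hat\Xi(\hat e)\}+E_f(\hat h)-\theta=E\{(h-\hat h)\,a^\T(\hat\Omega-\Omega)(S)\}+O(\delta_n^2)=O(\delta_n^{3/2}),
\]
which is $o_p(n^{-1/2})$.
Also, $\hat\Xi(\hat e)-\phi$ has $L^2$ norm $O(\delta_n^{1/2})$.
By Chebyshev's inequality, its centered average over the second half is $o_p(n^{-1/2})$.
Averaging the two halves gives the expansion.

\medskip\noindent\emph{Efficiency.}
Consider the submodels $(\mu+t\dot\mu,\,S+t\dot S,\,\Omega+t\dot\Omega)$, where $\dot\mu$ and $\dot S$ are bounded, $\sum_y\dot\mu_y=0$ and $\dot\Omega$ is smooth.
Their scores are bounded and form a linear space, whose closure is the tangent space.
Up to an additive constant, a square integrable function of $\mathcal O$ has the form $R\psi(X,Y,T)$.
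Put $e_y=\sum_{k\leq K}s_k(X,y)\psi(X,y,k)/w(X,y)$.
The derivative of $E(R\psi)$ along the submodel, which is its covariance with the score, equals
\begin{equation}\label{eq:deriv}
E\sum_y\Bigl[\dot\mu_ye_y-a_ye_y\{\dot\Omega_y(S)+\nabla\Omega_y(S)^\T\dot S\}+a_y\sum_{k<K}\dot S_{yk}\{\psi(X,y,k)-\psi(X,y,K)\}\Bigr].
\end{equation}
The terms in $\dot S$ cancel for all $\dot S$ if and only if $R\psi=\Xi(e)$.
For $R\psi=\phi$ we have $e=m-h$, and by \eqref{eq:balance} the expression \eqref{eq:deriv} reduces to $E\sum_y\dot\mu_ym(X,y)$.
This is the derivative of $\theta$, so $\phi$ is an influence function.

Now suppose that $R\psi$ is uncorrelated with every score.
Varying $\dot\mu$ shows that $e_y$ equals a function $h'(X)$ that does not depend on $y$.
Varying $\dot S$ gives $R\psi=h'\,\Xi(1)$, and varying $\dot\Omega$ gives $E(h'a\mid S)=0$.
Therefore
\[
E(\phi R\psi)=E\{h'(c_1-hc_0)\}=-E\{h'a^\T\lambda(S)\}=0 .
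\]
Hence $\phi$ belongs to the tangent space and is the efficient influence function. \qed

\end{document}
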